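# Query-optimal incoherent tomography of quantum channels in few rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a learner without quantum memory must redesign its experiments in order to learn a quantum channel. For input dimension $d_1$, output dimension $d_2$, Kraus rank at most $r$ and diamond-norm error $\epsilon$, Chen and Oufkir gave a protocol with $O(d_1d_2r^2\log(2d_1)/\epsilon^2)$ queries in $O(\log(2d_1))$ rounds of adaptivity. They also proved that $\Omega(d_1d_2r^2/\epsilon^2)$ queries are necessary. We improve both resources.

- If $d_1\le d_2$, and in particular for channels from a system to itself, the optimal $O(d_1d_2r^2/\epsilon^2)$ queries suffice in an **absolute constant number of rounds**. This holds for every rank and accuracy, with no assumption on the Choi spectrum.
- In arbitrary dimensions, the same number of queries suffices in $O(\log\log(4d_1))$ rounds. The number of rounds is constant whenever $\min\{r,d_2\}$ is at most a fixed power of $rd_2/(d_1\epsilon)$.

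## 1 Introduction

In channel tomography, a learner uses an unknown channel $\mathcal E:\mathcal L(\mathbb C^{d_1})\to\mathcal L(\mathbb C^{d_2})$ several times and must describe a channel $\widehat{\mathcal E}$ with $\|\widehat{\mathcal E}-\mathcal E\|_\diamond\le\epsilon$. An *incoherent* learner measures after every use and keeps only the outcomes. Besides queries, it spends *rounds*: each time it wants its experiments to depend on its data, it has to stop, compute and reconfigure.

Chen and Oufkir [CO26] determined the incoherent query complexity for Kraus rank $r$ up to a logarithm. If all non-zero Choi eigenvalues are $\Omega(d_1/r)$, one round of $\Theta(d_1d_2r^2/\epsilon^2)$ queries is optimal. A general channel is harder, because a Kraus operator can be tiny on average and still act strongly on a few unknown inputs. Their general protocol finds these inputs in $O(\log(2d_1))$ rounds and pays for a full tomography in each.

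**Question 1.1.** Can every channel of Kraus rank at most $r$ be learned with $O(d_1d_2r^2/\epsilon^2)$ incoherent queries? Must the number of rounds grow with the dimension?

We answer the first part affirmatively for all parameters. We answer the second negatively in a range that contains every case with $d_1\le d_2$.

### 1.1 Main results

A single-query experiment prepares a state of the input and a fresh reference, applies $\mathcal E$ once, and measures all registers. A *round* is a batch of such experiments, all chosen before any outcome of the batch is seen. As in [CO26], only queries are charged, and the parameters satisfy
$$d_2\ge2,\qquad 1\le r\le D:=d_1d_2,\qquad \tau:=rd_2/d_1\ge1. \tag{1}$$
The ratio $\tau$ is the dilation rate of [CGOYZ26].

**Theorem 1.1** (Theorem 3.1 restated). *For $0<\epsilon\le1/2$, an incoherent protocol learns every channel of Kraus rank at most $r$ to diamond-norm error $\epsilon$, with probability at least $2/3$, using*
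$$O\!\left(\frac{d_1d_2r^2}{\epsilon^2}\right)\ \text{queries in}\quad O\!\left(\log\Bigl(2+\frac{\log\min\{r,d_2\}}{\log(\tau/\epsilon)}\Bigr)\right)\ \text{rounds.}$$

The query bound is optimal among incoherent protocols with any number of rounds. This is [CO26, Theorem 4.1], which applies when $Dr\ge12$ and $\epsilon$ is below an absolute constant.

**Corollary 1.2.** *The number of rounds is bounded by an absolute constant if $d_1\le\max\{d_2,r\}$. It is also bounded if $r=O(1)$ or $\epsilon\le d_1^{-\Omega(1)}$, and it is always $O(\log\log(4d_1))$.*

*Proof.* The first condition says that $\tau\ge\min\{r,d_2\}$. The other claims follow from $\tau/\epsilon\ge2$ and $\min\{r,d_2\}^2\le\tau d_1$. ∎

*Table 1: Incoherent tomography without spectral assumptions.*

| Setting | Queries | Rounds |
|---|---|---|
| All dimensions [CO26] | $O(d_1d_2r^2\log(2d_1)/\epsilon^2)$ | $O(\log(2d_1))$ |
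| All dimensions, this paper | $\Theta(d_1d_2r^2/\epsilon^2)$ | $O(\log\log(4d_1))$ |
| $d_1\le\max\{d_2,r\}$, this paper | $\Theta(d_1d_2r^2/\epsilon^2)$ | $O(1)$ |

### 1.2 Overview of techniques

**Input selection.** By [CO26], one last round suffices once a good input state is known, and such a state can be found by matrix multiplicative weights. We make the updates cheap by first learning a *predictor*, a low-rank linear map that approximately fixes all Kraus operators. Given a predictor, an update needs only a small compression of the Choi operator. Many successive updates can then run on data collected in advance.

**Building the predictor.** We maintain the subspace $V$ of inputs that are not yet covered. When $\dim V=d_1/g$, tomography on $V$ is cheaper by the factor $g$. We are done when $g$ reaches $Q=\min\{d_1,D/r\}$. Three procedures increase $g$, each in a constant number of rounds.

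- The *filter step* projects away the dominant Kraus operators before measuring, which lowers the noise on the others. It raises $g/\epsilon$ to a fixed power greater than one. This already gives the doubly logarithmic bound.
- The *Gram step* makes $g$ a fixed power of $\min\{\tau,Q\}$. Stacked Kraus operators form a matrix of aspect ratio $\tau$, and the Gram matrix of a tall matrix can be estimated even when the matrix itself is lost in noise.
- The *power step* jumps from $g=\operatorname{poly}(r/\epsilon)$ to $g=Q^{\Omega(1)}$. It learns weak Kraus operators one at a time, by subspace iteration in which each matrix product is an experiment.

If $d_1\le d_2$, then $\tau\ge r$. One Gram step and a bounded number of filter steps then bring the power step within budget.

### 1.3 Related work

**Incoherent tomography.** Projected least squares for channels was analyzed in [SKKG22]. The full-rank diamond-norm complexity was determined in [Ouf23, BGM26], and the low-rank state case in [KLMR26, NZ26]. The closest work is [CO26]. From it we take the regularized residual and its concavity property, the regularized truncated inverse, the use of trace preservation to estimate what has not been learned, and the final estimator. Projecting away learned eigenspaces comes from adaptive state tomography [CHLLS23].

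**Coherent tomography.** With quantum memory, the diamond-norm complexity is $\Theta(d_1d_2r/\epsilon^2)$ for $\tau>1$ and $\Theta(d_1d_2r/\epsilon)$ for $\tau=1$ [MB25, CGOYZ26, HLY26, CO26b].

**Matrix algorithms.** The power step adapts randomized subspace iteration [HMT11]. As in the noisy power method [HP14], it treats the noise inside the leading singular subspace separately. Input selection uses matrix multiplicative weights [TRW05, AK16]. Lemma 3.3 is a quantitative relative of Flanders' argument on spaces of matrices of bounded rank [Fla62].

### 1.4 Discussion

Our constant number of rounds is large, and we prove no lower bound on rounds. We do not know whether a constant suffices when $r$ and $d_2$ are both large while $\tau/\epsilon$ is bounded. Running the protocol at a smaller $\epsilon$ shows that, in every regime, $O(\log(2/\alpha))$ rounds suffice at a query overhead of $\min\{r,d_2\}^{\alpha}$, for any $\alpha\in(0,1]$.

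The protocol uses a reference system. It adapts its measurements as well as its inputs, whereas [CO26] adapts only the inputs.

### 1.5 Organization

Section 2 sets up residuals, measurements and predictors. Section 3.1 gives the protocol and proves the theorem from four propositions, which are established in Section 3.2.

## 2 Preliminaries

### 2.1 Quantum channels and Choi operators

We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $c$ denotes a sufficiently large absolute constant. Put $N=Dr^2/\epsilon^2$ and $Q=\min\{d_1,D/r\}$. By (1),
$$Q\le d_1,\qquad Qr\le D,\qquad Q\le d_2^2,\qquad d_1\min\{r,d_2\}=Qr. \tag{2}$$

The Choi operator $C$ of $\mathcal E$ acts on $\mathcal H_{\rm B}\otimes\mathcal H_{\rm A}=\mathbb C^{d_2}\otimes\mathbb C^{d_1}$ and satisfies $\operatorname{tr}_{\rm B}C=I$. Fix a factorization $C=SS^\dagger$ with $S\in\mathbb C^{D\times r}$. An operator on one tensor factor also denotes its extension by the identity. For any density operator $\sigma$ on $\mathcal H_{\rm A}$, one query prepares $\sqrt\sigma\,C\sqrt\sigma$. For a subspace $V\subseteq\mathcal H_{\rm A}$, we write $P_V$ for its projector and $H_V$ for the compression of an operator $H$ to $V$.

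For a matrix $X$ with $D$ rows, define the norm
$$\|X\|_{\rm A}=\|\operatorname{tr}_{\rm B}XX^\dagger\|^{1/2}=\max_{\|v\|=1}\|(I\otimes v^\dagger)X\|_2 .$$
Thus $\|S\|_{\rm A}=1$. For a single column $z$, $\|z\|_{\rm A}$ is the operator norm of its $d_2\times d_1$ reshaping $\operatorname{mat}z$. Projectors on either factor do not increase this norm, and
$$\|XF\|_{\rm A}\le\|X\|_{\rm A}\|F\|,\quad \|\operatorname{tr}_{\rm B}XZ^\dagger\|\le\|X\|_{\rm A}\|Z\|_{\rm A},\quad \|[X_1,\dots,X_q]\|_{\rm A}^2\le\sum_i\|X_i\|_{\rm A}^2. \tag{3}$$
For mutually orthogonal subspaces $U_i$, decomposing $v$ and applying Cauchy–Schwarz gives
$$\Bigl\|\sum_iP_{U_i}X_i\Bigr\|_{\rm A}^2\le\sum_i\|P_{U_i}X_i\|_{\rm A}^2. \tag{4}$$

Estimates of Hermitian matrices are always replaced by their Hermitian parts. Suppose $R\succeq0$ acts on $W$ and $\|\widehat R-R\|\le\delta$. To *split $W$ at level $\delta$* is to accept the span $U$ of the eigenvectors of $\widehat R$ with eigenvalue at most $2\delta$, and to reject $W\ominus U$. Then
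$$R_U\preceq3\delta I,\qquad \dim(W\ominus U)\le\operatorname{tr}R/\delta. \tag{5}$$

### 2.2 Designs and residuals

A *design* is an operator $\mu\succeq0$ on $\mathcal H_{\rm A}$. Its *residual* is
$$M(\mu)=\operatorname{tr}_{\rm B}\bigl[S(I+S^\dagger\mu S)^{-1}S^\dagger\bigr].$$
It is positive definite and decreasing in $\mu$. In the notation of [CO26], $M(\sigma_{\rm in}^{\rm T}/s)=sH_s(\sigma_{\rm in})^{\rm T}$.

**Lemma 2.1.**

(a) *If $\mathcal H_{\rm A}=\bigoplus_iU_i$ is an orthogonal decomposition, then $\|M(\sum_i\mu_i)\|\le\sum_i\|M(\mu_i)_{U_i}\|$.*

(b) *$\|M(tP_V)_V\|\le\min\{r,d_2\}/t$ for $t>0$.*

(c) *The map $\mu\mapsto(M(\mu)_V)^{-1}$ is operator concave.*

*Proof.* Part (a) follows from (4) and monotonicity. For (b), the operator $P_VS(I+tS^\dagger P_VS)^{-1}S^\dagger P_V$ has rank at most $r$ and norm at most $1/t$.

For (c) we follow [CO26, Lemma 3.19]. The unital completely positive map $F\mapsto(\operatorname{tr}_{\rm B}SFS^\dagger)_V$ has the form $Z^\dagger(I\otimes F)Z$ with an isometry $Z$. Hence
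$$x^\dagger(M(\mu)_V)^{-1}x=\min\{y^\dagger(I\otimes(I+S^\dagger\mu S))y:\ Z^\dagger y=x\},$$
which is a minimum of affine functions of $\mu$. ∎

**Fact 2.2** ([CO26, Proposition 3.15]). *Given a design $\mu$ and $T\ge\max\{r,\operatorname{tr}\mu\}$, one round of $O(DT^2)$ queries returns, with probability at least $0.99$, a channel within diamond distance $4\|M(\mu)\|+2r/T$ of $\mathcal E$.*

The cited proposition takes $\sigma_{\rm in}\succeq I/(2d_1)$ and $s\le\min\{1,\sqrt{d_1/r}\}$. From $O(D/s^2)$ repetitions of one experiment, it returns a linear map with error at most $2s(\|H_s(\sigma_{\rm in})\|+r)$. To obtain Fact 2.2, choose $s=1/(2T)$ and $\sigma_{\rm in}^{\rm T}/s=\mu+(2T-\operatorname{tr}\mu)I/d_1$. Passing to the nearest channel at most doubles the error.

### 2.3 Filtered Haar-random measurements

Measuring a state $\rho$ on $\mathbb C^q$ in a Haar-random basis, with outcome $\psi$, gives the *snapshot* $\widehat\rho=(q+1)\psi\psi^\dagger-I$.

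**Fact 2.3** ([CO26, proof of Lemma 3.13, Steps 1–2]). *We have $\mathbb E\widehat\rho=\rho$, and $(\mathbb E|\operatorname{tr}A^\dagger\widehat\rho|^j)^{1/j}\lesssim j\|A\|_2$ for every matrix $A$ and every $j\ge2$.*

For a matrix $Y$ with $D$ rows, let
$$\operatorname{cost}(Y)=\min\{\operatorname{tr}\mu:\ YY^\dagger\preceq I\otimes\mu\}.$$
For example, a projector onto a subspace of $\mathcal H_{\rm B}\otimes V$ has cost at most $\dim V$.

**Lemma 2.4** (Estimating a block). *Let $Y_1,Y_2$ be known, with $\operatorname{cost}(Y_i)\le t_i$. Let $p\ge\max_i\operatorname{tr}(Y_i^\dagger CY_i)/t_i$. One round of $n$ queries returns $Y_1^\dagger CY_2+E$ with the following property. Put $\nu=\sqrt{t_1t_2p/n}$ and let $1\le u\le np$. For matrices and subspaces independent of these queries, each bound below holds with probability at least $1-e^{-u}$. Here $F_1,F_2$ are contractions of rank at most $u$, and in (b)–(d) $Y_1$ is a projector.*

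(a) *$\|F_1^\dagger EF_2\|\lesssim\nu\sqrt u$.*

(b) *$\|E\|_{\rm A}\lesssim\nu\sqrt u$, if $E$ has at most $r$ columns and $u\ge rd_2$.*

(c) *$\|(\operatorname{tr}_{\rm B}EX^\dagger)_U\|\lesssim\nu\sqrt u\,\|P_UX\|_{\rm A}$, if $\dim U\le u$.*

(d) *$\|F_1(\operatorname{mat}E)F_2\|\lesssim\nu\sqrt u$, if $E$ has one column.*

*Proof.* Choose $\mu_i$ of trace $t_i$ with $Y_iY_i^\dagger\preceq\mu_i$, and put
$$\sigma=\frac{\mu_1}{2t_1}+\frac{\mu_2}{2t_2},\qquad Z=\Bigl[\frac{Y_1}{\sqrt{2t_1}},\frac{Y_2}{\sqrt{2t_2}}\Bigr].$$
Since $ZZ^\dagger\preceq\sigma$, we have $Z^\dagger=F\sqrt\sigma$ for a known contraction $F$. Prepare $\sqrt\sigma C\sqrt\sigma$ and apply the instrument with Kraus operators $F$ and $(I-F^\dagger F)^{1/2}$. On the first outcome record a snapshot, and on the second record zero. The record has mean $Z^\dagger CZ$, and it is non-zero with probability $\operatorname{tr}Z^\dagger CZ\le p$. Return $2\sqrt{t_1t_2}$ times the off-diagonal block of the average record.

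By Fact 2.3, the pairing of a record with a fixed matrix $A$ has $j$-th absolute moment at most $p(cj\|A\|_2)^j$. Apply Bernstein's inequality [BLM13, Theorem 2.10] to real and imaginary parts. Except with probability $4e^{-12u}$,
$$|\operatorname{tr}A^\dagger E|\lesssim\sqrt{t_1t_2}\,\|A\|_2\bigl(\sqrt{pu/n}+u/n\bigr)\le2\nu\sqrt u\,\|A\|_2 .$$

Each norm in the statement is a supremum of $|\operatorname{tr}A(x,y)^\dagger E|$. Here $A$ is real-bilinear, and $x,y$ range over unit spheres of complex dimension at most $u$. In the four cases, $A(x,y)$ is
$$F_1xy^\dagger F_2^\dagger,\qquad (I\otimes x)y,\qquad (I\otimes xy^\dagger)X,\qquad F_1^\dagger x\otimes\overline{F_2y},$$
where in the second case $y$ is a matrix with $d_2$ rows. Passing to $1/4$-nets loses a factor $2$ and leaves at most $9^{4u}$ pairs. A union bound finishes the proof. ∎

The value $p=1$ is always admissible, because $\operatorname{tr}_{\rm B}C=I$, and we use it unless another is specified. When $Y_i$ is a projector, we multiply the estimate by it on the corresponding side. This does not increase $\|A\|_2$ above, so the bounds persist.

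**Corollary 2.5** (Principal subspace). *Let $\Pi_0\preceq P_V$ be a known projector, with $\dim V\le m$ and $\operatorname{tr}\Pi_0C\le pm$. One round of $n\ge md_2/p$ queries returns a projector $\Pi\preceq\Pi_0$ of rank at most $r$ such that, except with probability $e^{-md_2}$,*
$$\operatorname{tr}[(\Pi_0-\Pi)C]\lesssim rm\sqrt{pmd_2/n}.$$

*Proof.* By Lemma 2.4(a) with $u=md_2$, we can estimate $\Pi_0C\Pi_0$ to error $s\lesssim m\sqrt{pmd_2/n}$. Let $\Pi$ project onto the top $r$ eigenvectors of the estimate in the range of $\Pi_0$, or onto that whole range if it is smaller. By Weyl's inequality the remaining eigenvalues are at most $s$. So $(\Pi_0-\Pi)C(\Pi_0-\Pi)$ has norm at most $2s$, and its rank is at most $r$. ∎

**Fact 2.6** ([KL17, Corollary 2], after identifying $\mathbb C^q$ with $\mathbb R^{2q}$). *Let $\Omega$ have $k$ columns and independent centered complex Gaussian entries of variance $1/k$. If $\|K\|\le1$ and $u\ge\max\{1,\|K\|_2^2\}$, then with probability at least $1-e^{-u}$,*
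$$\|K\Omega\Omega^\dagger K^\dagger-KK^\dagger\|\lesssim\sqrt{u/k}+u/k.$$

### 2.4 Predictors

**Definition 2.7.** A *predictor* for $U\subseteq\mathcal H_{\rm A}$ is a known pair $L,Y\in\mathbb C^{D\times k}$ with $L=P_UL$. Its *error* is $\|P_US-LY^\dagger S\|_{\rm A}^2$. Its *size* is $\max\{k,\ \|L\|_{\rm A}^2\operatorname{cost}(Y)\}/r$.

Neither quantity changes under $(L,Y)\mapsto(aL,Y/a)$ for $a>0$. To *merge* $q$ pairs, rescale them so that $\operatorname{cost}(Y_i)=1$ and concatenate their columns. The result has $LY^\dagger=\sum_iL_iY_i^\dagger$, and its size is at most $q^2$ times the largest of their sizes. If the pairs are predictors for orthogonal subspaces, the result is a predictor for the direct sum. By (4), its error is at most the sum of their errors.

## 3 Upper bound

### 3.1 Main proof

We aim for error $O(\epsilon)$ with $\epsilon$ below a small absolute constant. Rescaling $\epsilon$ then gives the theorem.

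If $Q$ is bounded, one round suffices. Indeed, the design $\mu=\min\{r,d_2\}I/\epsilon$ has trace $Qr/\epsilon$ and residual at most $\epsilon$ by Lemma 2.1(b), so Fact 2.2 applies. From now on, $Q$ exceeds a large absolute constant.

All probabilities are conditional on earlier rounds. We invoke the tail bounds of Section 2.3, and one Gaussian norm bound in Lemma 3.3, at most $O(Q)$ times. Each invocation fails with probability at most $\exp(-Q^{1/20})$. These failures have total probability below $0.01$, and **we leave them out of the statements that follow**. The protocol aborts if a step is undefined or a budget is exceeded.

> **Algorithm 1: Incoherent channel tomography in few rounds**
>
> Start with $V=\mathcal H_{\rm A}$, and let $g=d_1/\dim V$ throughout ($g=\infty$ if $V=0$). Each call in lines 1–4 returns a subspace $V'\subseteq V$ and a predictor for $V\ominus V'$, after which $V\leftarrow V'$. The filter step is always called with $\delta=\epsilon g^{-1/4}$ and $\Lambda=\min\{\delta^{-1/3},Q^{1/20}\}$.
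>
> 1. If $\min\{\tau,Q\}^{1/100}\ge1/\epsilon$, call the Gram step (Proposition 3.4).
> 2. While $g<\min\{(r/\epsilon)^{35},Q\}$, call the filter step (Proposition 3.2).
> 3. If $g<Q^{1/100}$, call the power step (Proposition 3.6).
> 4. While $g<Q$, call the filter step.
> 5. Merge the predictors and select a design $\mu$ (Proposition 3.7).
> 6. Return the estimate of Fact 2.2 for $\mu$.

**Theorem 3.1.** *Assume (1) and $0<\epsilon\le1/2$. There is an incoherent protocol that, for every channel $\mathcal E$ of Kraus rank at most $r$, returns a channel $\widehat{\mathcal E}$ with $\|\widehat{\mathcal E}-\mathcal E\|_\diamond\le\epsilon$ with probability at least $0.9$. It uses $O(Dr^2/\epsilon^2)$ queries in*
$$O\!\left(\log\Bigl(2+\frac{\log\min\{r,d_2\}}{\log(\tau/\epsilon)}\Bigr)\right)$$
*rounds.*

*Proof.* After the reductions above, it remains to analyze Algorithm 1.

**Rounds.** Every filter call has $\Lambda\ge4$, so it multiplies $g$ by at least
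$$\Lambda/2\ge\sqrt\Lambda\ge\max\bigl\{2,\ \min\{g/\epsilon,Q\}^{1/40}\bigr\}. \tag{6}$$
Filter calls occur only while $g<Q$. Hence at most $40$ of them have $g/\epsilon>Q$. Each of the others multiplies $x=\log(g/\epsilon)$ by at least $41/40$.

After line 1 we have $g/\epsilon\ge\max\{1/\epsilon,\min\{\tau,Q\}^{1/100}\}$, whether or not the Gram step ran. So $x\gtrsim\log\min\{\tau/\epsilon,Q\}$. A call in line 2 with $g/\epsilon\le Q$ has $x\lesssim\log\min\{r/\epsilon,Q\}$. Since $Q\le d_2^2$,
$$\frac{\log\min\{r/\epsilon,Q\}}{\log\min\{\tau/\epsilon,Q\}}\le1+\frac{2\log\min\{r,d_2\}}{\log(\tau/\epsilon)} .$$
This gives the claimed bound for line 2.

If line 3 makes a call, then $(r/\epsilon)^{35}\le g<Q^{1/100}$, as Proposition 3.6 requires. After line 3 we have $x\ge\frac1{100}\log Q$, so line 4 makes $O(1)$ calls. Each call, and each of lines 5 and 6, takes $O(1)$ rounds.

**Query complexity.** The Gram and power steps cost $O(N)$. By (2) and $g<Q$, a filter call costs
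$$O\bigl((D/g+Q^{1/4}r)\,r^2\sqrt g/\epsilon^2\bigr)=O(Ng^{-1/4}).$$
By (6), $g$ at least doubles between calls, so these costs sum to $O(N)$.

**Estimation error.** The predictor errors likewise sum to $O(\epsilon)+19\epsilon\sum g^{-1/4}=O(\epsilon)$. There are $O(\log Q)$ predictors, each of size at most $Q^{1/5}$. The merged predictor therefore has size at most $Q^{1/4}$, and it covers a subspace of codimension at most $d_1/Q$.

Proposition 3.7 now uses $O(N)$ queries to find $\mu$ with $\operatorname{tr}\mu\lesssim r/\epsilon$ and $\|M(\mu)\|\lesssim\epsilon$. Fact 2.2, with $T=cr/\epsilon$, uses $O(N)$ more and has error $O(\epsilon)$.

The Gram step fails with probability at most $0.04$. The power step, the last round and the omitted events contribute at most $0.01$ each. ∎

### 3.2 Technical lemmas

The assumptions and conventions of Section 3.1 remain in force.

#### 3.2.1 The filter step

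**Proposition 3.2.** *Let $m=\dim V\ge1$ and $4\le\Lambda\le\min\{\delta^{-1/3},Q^{1/20}\}$. Three rounds and $O((md_2+Q^{1/4}r)r^2/\delta^2)$ queries give $V'\subseteq V$ with $\dim V'\le2m/\Lambda$, and a predictor for $V\ominus V'$ of error at most $19\delta$ and size at most $4\Lambda$.*

*Proof.* Put $n=cmd_2r^2/\delta^2$.

**Step 1: a small residual trace.** Corollary 2.5 with $\Pi_0=P_V$ gives $\Pi_1$ with $\operatorname{tr}[(P_V-\Pi_1)C]\le\delta m$. In a second round, apply it with $\Pi_0=P_V-\Pi_1$ and $p=\delta$ to obtain $\Pi_2$. The projector $\Pi=\Pi_1+\Pi_2$ has rank at most $2r$, and
$$R:=\operatorname{tr}_{\rm B}[(P_V-\Pi)C(P_V-\Pi)]\quad\text{satisfies}\quad\operatorname{tr}R\le\delta^{3/2}m.$$

**Step 2: dyadic blocks.** The known operator $H=\operatorname{tr}_{\rm B}\Pi$ has trace at most $2r$. Let $V_0\subseteq V$ be its spectral subspace for $[0,4r/m]$. For $i\ge1$ with $2^i<\Lambda$, let $V_i$ be the one for $(2^{i+1}r/m,\,2^{i+2}r/m]$. Then $\dim V_i\le2^{-i}m$. The part of $V$ outside these blocks has dimension at most $m/\Lambda$.

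**Step 3: estimating the blocks.** In the third round we estimate each $R_{V_i}$ to error $\delta_i=2^{-i/4}\delta$. Trace preservation gives
$$R=P_V-\operatorname{tr}_{\rm B}(P_VC\Pi)-\operatorname{tr}_{\rm B}(P_VC\Pi)^\dagger+\operatorname{tr}_{\rm B}(\Pi C\Pi).$$
Estimate $P_{V_i}CP_V$ with $n_i=2^{-i/2}n$ queries, taking $t_1=2^{-i}m$ and $t_2=m$. Apply Lemma 2.4(c) with $X=\Pi$ and $u=2^{-i}rd_2\ge\dim V_i$. Since $\|P_{V_i}\Pi\|_{\rm A}^2\le2^{i+2}r/m$, the two middle terms, compressed to $V_i$, have error
$$\lesssim\Bigl(\frac{2^{-i}m^2}{n_i}\cdot2^{-i}rd_2\cdot\frac{2^ir}m\Bigr)^{1/2}=\frac{\delta_i}{\sqrt c}.$$

Estimate $\Pi C\Pi$ with $n'=cQ^{1/4}r^3/\delta^2$ queries. By Lemma 2.4(a) with $u=2rQ^{1/20}$, the error lies between $\pm O(m\sqrt{u/n'})\Pi$. As $\|H_{V_i}\|\le4\Lambda r/m$, its contribution on $V_i$ is $\lesssim\delta\Lambda Q^{-1/10}/\sqrt c\le\delta_i/\sqrt c$.

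**Step 4: the predictor.** Split each $V_i$ at level $\delta_i$. Let $U$ be the sum of the accepted parts and $V'=V\ominus U$. By (5), the rejected parts have total dimension at most $\delta^{1/2}\Lambda^{1/4}m\le m/\Lambda$. Thus $\dim V'\le2m/\Lambda$.

Write $\Pi=ZZ^\dagger$ with an isometry $Z$, and return $(P_UZ,Z)$. By (4) and (5), its error is at most $\sum_i3\delta_i\le19\delta$. The size bound follows from $\|P_UZ\|_{\rm A}^2\le4\Lambda r/m$ and $\operatorname{cost}(Z)\le m$. ∎

#### 3.2.2 Random probes

A small random input subspace can be studied at high resolution. It need not reveal every Kraus operator, as the example of a partial trace shows. The next lemma says that what it misses is essentially confined to a small, known output subspace.

**Lemma 3.3.** *Let $m=\dim V\ge1$, $T\ge1$ and $0<\zeta<1$, and let $w\ge\sqrt Q$ be an integer. One round of $O(T^2wd_2)$ queries returns a projector $J$ on $\mathcal H_{\rm B}$ and a matrix $Y$ with at most $r$ columns, such that*
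$$\operatorname{rank}J\le2r/w,\qquad\operatorname{cost}(Y)\le2T,\qquad\|S^\dagger Y\|\le1.$$
*Put $J^\perp=I-J$ and $\Delta=I-S^\dagger YY^\dagger S$. Except with probability $\zeta$, both of the following hold.*

(i) *The operator $R=(\operatorname{tr}_{\rm B}[J^\perp S\Delta S^\dagger J^\perp])_V\succeq0$ has $\operatorname{tr}R\le9rm/(\zeta T)$.*

(ii) *If $w>2r$, then $J=0$. Moreover, each column $y_j$ of $Y$ comes with a known $\beta_j\in[1/(2T),1]$ such that $\operatorname{cost}(y_j)\le1/\beta_j$ and $\|P_VCy_j\|_2^2\le(6r/\zeta)\beta_jm$.*

*Proof.* Let $\Gamma:\mathbb C^w\to V$ have independent centered complex Gaussian entries of variance $v=T/(mw)$. Then $\operatorname{tr}\Gamma\Gamma^\dagger\le2T$, except with probability $(2/e)^{mw}$. Put
$$X=(I\otimes\Gamma^\dagger)S,\qquad G=XX^\dagger,\qquad F=(I+X^\dagger X)^{-1}.$$
Lemma 2.4(a), with $Y_1=Y_2=I\otimes\Gamma$ and $u=wd_2$, estimates $G$ to error $1/4$ within the stated budget. Choose $\widehat G\succeq0$ of rank at most $r$ within $1/4$ of this estimate. Then $\|\widehat G-G\|\le1/2$.

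Let $(\lambda_j,e_j)$ be the non-zero eigenpairs of $\widehat G$, and let $P=\sum_je_je_j^\dagger$. Set
$$y_j=(I\otimes\Gamma)e_j/\sqrt{1+\lambda_j}.$$
Let $J$ be the spectral projector of $\operatorname{tr}_{\mathbb C^w}P$ for eigenvalues above $w/2$. The rank and cost bounds follow at once.

**Step 1: $0\preceq\Delta\preceq3F$.** By construction,
$$\Delta=\bigl[I-X^\dagger(I+\widehat G)^{-1}X\bigr]+X^\dagger(I-P)X .$$
Since $G+\frac12I\preceq I+\widehat G\preceq G+\frac32I$, the bracket lies between $0$ and $\frac32(\frac32I+X^\dagger X)^{-1}\preceq\frac32F$. In particular $\|S^\dagger Y\|\le1$. Also $\|(I-P)G\|\le1/2$, so
$$\|(I-P)XF^{-1/2}\|^2=\|(I-P)(G+G^2)(I-P)\|\le3/4.$$
Hence the second term is at most $\frac34F$.

**Step 2: integration by parts.** Write $X=\sum_{a,i}\gamma_{ai}A_{ai}$ with standard complex Gaussians $\gamma_{ai}$. Here $A_{ai}=\sqrt v\,(I\otimes|a\rangle\langle i|)S$, and $|i\rangle$ runs over an orthonormal basis of $V$. The Wirtinger derivative of $XF$ is
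$$\partial_{\gamma_{ai}}(XF)=(I-XFX^\dagger)A_{ai}F=(I+G)^{-1}A_{ai}F .$$
The identity $\mathbb E[\bar\gamma f]=\mathbb E[\partial_\gamma f]$ now gives
$$r\ge\mathbb E\operatorname{tr}(X^\dagger XF)=v\,\mathbb E\operatorname{tr}\bigl[(\Upsilon\otimes P_V)SFS^\dagger\bigr],\qquad\Upsilon:=\operatorname{tr}_{\mathbb C^w}(I+G)^{-1}.$$
The last trace is non-negative. By Markov's inequality it is at most $r/(\zeta v)$, except with probability $\zeta$.

On the other hand, $(I+G)^{-1}\succeq(\frac32I+\widehat G)^{-1}\succeq\frac23(I-P)$. Thus $\Upsilon\succeq\frac w3J^\perp$, and
$$\|J^\perp P_VSF^{1/2}\|_2^2\le\frac{3rm}{\zeta T}. \tag{7}$$
Together with Step 1, this proves (i).

**Step 3: single columns.** If $w>2r$, the rank bound forces $J=0$. Put $\beta_j=\min\{1,(1+\lambda_j)/(2T)\}$, so that $\operatorname{cost}(y_j)\le1/\beta_j$. We have
$$\|F^{-1/2}S^\dagger y_j\|_2^2=\frac{e_j^\dagger(G+G^2)e_j}{1+\lambda_j}\le1+\lambda_j .$$
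By (7), $\|P_VCy_j\|_2^2\le3rm(1+\lambda_j)/(\zeta T)$. This quantity is also at most $\|P_VS\|_2^2=m$. The two bounds give (ii). ∎

A probe yields a predictor as follows. Suppose $U\subseteq V$ and we know $\widehat L=P_UCY+E$. Then
$$P_US-(JP_U+J^\perp\widehat LY^\dagger)S=J^\perp P_US\Delta-J^\perp EY^\dagger S.$$
Since $\Delta^2\preceq\Delta$, we obtain
$$\|P_US-(JP_U+J^\perp\widehat LY^\dagger)S\|_{\rm A}\le\|R_U\|^{1/2}+\|E\|_{\rm A}. \tag{8}$$
Write the projector $JP_U$ as $ZZ^\dagger$ with an isometry $Z$. The pair $(Z,Z)$ has size at most $2d_1/w$. If $\|E\|_{\rm A}\le1$, the pair $(J^\perp\widehat L,Y)$ has size at most $8T$. Merging the two gives the predictor in (8).

#### 3.2.3 The Gram step

**Proposition 3.4.** *Suppose $\Lambda:=\min\{\tau,Q\}^{1/100}\ge1/\epsilon$. With probability at least $0.96$, five rounds and $O(N)$ queries give a subspace $V'$ with $\dim V'\le d_1/\Lambda$, and a predictor for $V'^\perp$ of error $O(\epsilon)$ and size at most $Q^{1/5}$.*

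*Proof.* Since $\Lambda\ge1/\epsilon$, it exceeds a large constant. Let $k\ge0$ range over the integers with $2^{8k}<\Lambda$. Put $\epsilon_k=2^{-k}\epsilon\ge\Lambda^{-2}$ and $w=\lceil d_1/\Lambda^7\rceil$.

**Step 1: a two-round test.** For a subspace $V$ and $1\le\theta\le2^{8(k+1)}$, the test $(V,k,\theta)$ first runs Lemma 3.3 with
$$\zeta=2^{-k}/100,\qquad T=900\cdot4^k\theta r/\epsilon\le\Lambda^3r.$$
This costs $O(Dr^2/\Lambda)$ queries and gives $\operatorname{tr}R\le\epsilon_k\dim V/\theta$.

The second round estimates $R$ to error $\epsilon_k$. Put $L_0=P_VCY$, so that $\|L_0\|_{\rm A}\le1$ and
$$R=I_V-(\operatorname{tr}_{\rm B}CJ)_V-\operatorname{tr}_{\rm B}[L_0(J^\perp L_0)^\dagger].$$
Use three independent batches of $n=Dr^2/\Lambda$ queries. The first estimates $P_VCP_V$. By Lemma 2.4(c) with $u=d_1$, it gives the middle term with error
$$\lesssim\sqrt{d_1^3\operatorname{rank}(J)/n}\lesssim\Lambda^4/\sqrt\tau .$$

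The other two batches give $L_0+E_1$ and $L_0+E_2$, with $\nu^2=2d_1T/n\le2\Lambda^4/(rd_2)$. Substitute them for the two copies of $L_0$. The resulting error is
$$\operatorname{tr}_{\rm B}\bigl[E_1(J^\perp(L_0+E_2))^\dagger\bigr]+\bigl(\operatorname{tr}_{\rm B}[E_2(J^\perp L_0)^\dagger]\bigr)^\dagger .$$
Lemma 2.4(b) gives $\|E_2\|_{\rm A}\lesssim\Lambda^2$. Apply Lemma 2.4(c) with $u=d_1$ to both terms, conditioning on $E_2$ in the first. The error is $\lesssim\nu\sqrt{d_1}\,\Lambda^2\lesssim\Lambda^4/\sqrt\tau$. Since $\tau\ge\Lambda^{100}$, the total error is below $\epsilon_k$.

We can therefore split any $W\subseteq V$ at level $\epsilon_k$, using the compressed estimate of $R$. By (5), the rejected part has dimension at most $\dim V/\theta$.

**Step 2: two layers of tests.** Run the tests $(\mathcal H_{\rm A},k,2^{8(k+1)})$ for all $k$ in parallel. Starting from $V_0=\mathcal H_{\rm A}$, use the $k$-th test to split $V_k$ into an accepted part $U_k$ and a rejected part $V_{k+1}$. This needs no further queries, and $\dim V_k\le2^{-8k}d_1$. The last rejected part is $V'$, so $\dim V'\le d_1/\Lambda$.

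Next run the tests $(U_k,k,2^{4k})$ in parallel, skipping zero subspaces. They split $U_k$ into an accepted part $U_k'$ and a rejected part $U_k''$. The probes in both layers fail with total probability at most $2\sum_k2^{-k}/100\le0.04$.

Assign to $U'_k$ its second-layer probe, and to $U_k''$ the $k$-th first-layer probe. Each piece $U$ then has $R_U\preceq3\epsilon_kI$ for its assigned probe. The dimensions and parameters are
$$U_k':\ \ \dim\le2^{-8k}d_1,\ \ T\lesssim2^{6k}r/\epsilon;\qquad\quad U_k'':\ \ \dim\le2^{-12k}d_1,\ \ T\lesssim2^{10k}r/\epsilon .$$
In both cases $T\dim U\lesssim4^{-k}d_1r/\epsilon$.

**Step 3: the predictor.** In the fifth round, estimate $P_UCY$ for each piece $U$. By Lemma 2.4(b), the accuracy $\|E\|_{\rm A}^2\le\epsilon_k$ takes
$$O(T\dim U\cdot rd_2/\epsilon_k)=O(2^{-k}N)$$
queries. By (8), the piece gets a predictor of error $O(\epsilon_k)$ and size $O(\Lambda^7)$. Merging the $O(\log\Lambda)$ pieces gives error $O(\epsilon)$ and size at most $\Lambda^8\le Q^{1/5}$.

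The tests cost $O(Dr^2\log(\Lambda)/\Lambda)$ in total, so the whole step uses $O(N)$ queries. ∎

#### 3.2.4 The power step

The next lemma learns a single Kraus operator in operator norm. The number of rounds and queries does not depend on its average weight $\beta$.

**Lemma 3.5.** *Let $m=\dim V$, $h\ge1$ and $\beta,\eta\in(0,1]$, with $\beta\min\{m,d_2\}\ge\max\{r,Q^{1/20}\}$. Let $y$ be a known vector with $\operatorname{cost}(y)\le1/\beta$ and $y^\dagger Cy\le1$. Suppose the $d_2\times m$ matrix $K=\operatorname{mat}(P_VCy)$ has $\|K\|_2^2\le h\beta m$. Then six rounds and $O(r^2h^2\eta^{-30}md_2)$ queries give $\widehat K$ with $\|\widehat K-K\|\lesssim\eta$.*

*Proof.* By (3), $\|K\|\le1$. Put
$$b=\beta^{1/4},\qquad\xi=\eta^3,\qquad\kappa=h/\eta^{12},\qquad k=\lceil\kappa\beta m\rceil,\qquad n=c\,r^2\kappa^2md_2/\xi^2 .$$
At most $hb^2m$ singular values of $K$ exceed $b$. Let $P_{\rm L}$ and $P_{\rm R}$ project onto the corresponding left and right singular spaces.

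We will apply Lemma 2.4 with $p\ge\beta$ and $u\in\{rd_2,\ 2\kappa b^2m,\ \beta d_2\}$. The hypothesis on $\beta$ ensures that $Q^{1/20}\le u\le np$ in each case. Note that $rd_2\ge\max\{m,d_2\}$, and that $2\kappa b^2m$ bounds $k$ and the ranks of $P_{\rm L}$ and $P_{\rm R}$.

**Step 1: right multiplication.** Let $P$ be a known projector on $\mathbb C^m$ of rank at most $k$. We claim that two rounds give $KP+Z$, where
$$\|Z\|\lesssim\xi b,\qquad\|K^\dagger Z\|\lesssim\xi b^2. \tag{9}$$

We have $KP=\operatorname{mat}(P_WCy)$, where $W\subseteq V$ is the complex conjugate of the range of $P$. In the first round, Corollary 2.5 gives $\Pi\preceq P_W$ of rank at most $r$ with
$$\operatorname{tr}[(P_W-\Pi)C]\le O\bigl(rk\sqrt{kd_2/n}\bigr)\le b^2k.$$
In the second round, estimate $(P_W-\Pi)Cy$ and $\Pi Cy$ separately. Use $n$ queries for each, with $t_1=k$ and $t_2=1/\beta$.

For the first vector $p=b^2$ is admissible, so $\nu^2\lesssim\xi^2b^2/(\kappa rd_2)$. Its reshaped error $Z'$ satisfies $Z'=Z'P$. Lemma 2.4(d), with $u=rd_2$ and with $u=2\kappa b^2m$, gives $\|Z'\|\lesssim\xi b$ and $\|P_{\rm L}Z'\|\lesssim\xi b^2$. Hence
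$$\|K^\dagger Z'\|\le\|P_{\rm L}Z'\|+b\|Z'\|\lesssim\xi b^2 .$$
For the second vector $\nu^2\lesssim\xi^2/d_2$. Lemma 2.4(a) with $u=\beta d_2\ge r$ bounds its Euclidean error by $O(\xi b^2)$. Adding the two estimates proves (9).

**Step 2: left multiplication.** Let $P$ be a known projector on $\mathcal H_{\rm B}$ of rank at most $k$. We claim that one round gives $PK+Z$, where
$$\|Z\|\lesssim\xi,\qquad\|KZ^\dagger\|\lesssim\xi b. \tag{10}$$

Every column of $S$ reshapes to a contraction, so $\operatorname{tr}[(P\otimes P_V)C]\le rk$. Estimate $(P\otimes P_V)Cy$ with $n$ queries, taking $t_1=m$, $t_2=1/\beta$ and $p=rk/m$. Then $\nu^2\lesssim\xi^2/(\kappa rd_2)$ and $Z=PZ$. The same two applications of Lemma 2.4(d) give $\|Z\|\lesssim\xi$ and $\|ZP_{\rm R}\|\lesssim\xi b$. These imply (10).

**Step 3: subspace iteration.** Draw an $m\times k$ matrix $\Omega$ as in Fact 2.6. Applying that fact to the identity and to $K$ gives
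$$\|\Omega\|\lesssim b^{-2},\qquad\|K\Omega\Omega^\dagger K^\dagger-KK^\dagger\|\lesssim\eta^6. \tag{11}$$
Use Steps 1, 2 and 1 in turn, with $P$ projecting onto the range of the current iterate, to compute
$$G_1=(K+Z_1)\Omega,\qquad G_2=(K+Z_2)^\dagger G_1,\qquad G_3=(K+Z_3)G_2 .$$
By (9)–(11), $\|G_1\|,\|G_2\|\lesssim1/b$. Moreover,
$$G_3-KK^\dagger K\Omega=K(K^\dagger Z_1)\Omega+(KZ_2^\dagger)G_1+Z_3G_2 .$$
Each of the three terms has norm $O(\xi)$.

Now let $P$ project onto the range of $G_3$, and let $x$ be a unit vector with $Px=0$. Then $\|x^\dagger KK^\dagger K\Omega\|\lesssim\xi=\eta^3$. By Jensen's inequality and (11),
$$(x^\dagger KK^\dagger x)^3\le x^\dagger(KK^\dagger)^3x\le\|x^\dagger KK^\dagger K\Omega\|^2+O(\eta^6)\lesssim\eta^6 .$$
Thus $\|(I-P)K\|\lesssim\eta$. Since $\operatorname{rank}P\le k$, one more use of Step 2 returns $\widehat K=PK+Z$ with the required accuracy. ∎

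**Proposition 3.6.** *Let $m=\dim V=d_1/g$, where $(r/\epsilon)^{35}\le g\le Q^{1/100}$. With probability at least $0.99$, seven rounds and $O(D)$ queries give $V'\subseteq V$ with $\dim V'\le m/Q^{1/100}$, and a predictor for $V\ominus V'$ of error $O(\epsilon)$ and size at most $Q^{1/5}$.*

*Proof.* Run Lemma 3.3 with
$$\zeta=1/100,\qquad w=\lceil\sqrt Q\rceil>2r,\qquad T=900\,Q^{1/100}r/\epsilon\le Q^{1/50}.$$
This costs $O(Qd_2)=O(D)$ queries. It gives $J=0$ and $\operatorname{tr}R\le\epsilon m/Q^{1/100}$.

By (2), $\min\{m,d_2\}\ge\sqrt Q$. Also $\beta_j\ge Q^{-1/50}/2$ and $r\le Q^{1/100}$. So Lemma 3.5 applies to every column $y_j$, with $h=600r$. Run it for all columns in parallel, with $\eta$ a small constant multiple of $\epsilon/r$. The total cost is $O(r^{35}\epsilon^{-30}md_2)=O(D)$.

By (3), the resulting columns form a matrix $\widehat L$ with $\|\widehat L-P_VCY\|_{\rm A}\le\epsilon/3$. Again by (3), the operator $I_V-\operatorname{tr}_{\rm B}\widehat L\widehat L^\dagger$ is within $\epsilon$ of $R$. Split $V$ at level $\epsilon$ into an accepted part $U$ and a rejected part $V'$. The dimension bound follows from (5). By (8), the predictor $(P_U\widehat L,Y)$ has error $O(\epsilon)$, and its size is at most $8T\le Q^{1/5}$. ∎

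#### 3.2.5 Input selection

**Proposition 3.7.** *Suppose $\dim U^\perp\le d_1/Q$, and we know a predictor for $U$ of size at most $\Lambda=Q^{1/4}$ and error at most $\delta\le1$. Then $O(1)$ rounds and $O(Dr^2/\delta^2)$ queries give a design $\mu$ with $\operatorname{tr}\mu\lesssim r/\delta$ and $\|M(\mu)\|\lesssim\delta$.*

*Proof.* Put $T=r/\delta$. Rescale the predictor so that $\|L\|_{\rm A}^2\le\delta$ and $YY^\dagger\preceq\bar\mu$ for a design $\bar\mu$ of trace at most $\Lambda T$. Write $P_US=LY^\dagger S+S_0$, so that $\|S_0\|_{\rm A}^2\le\delta$.

We describe one round, which acts on a subspace $V\subseteq U$ of dimension $m\ge1$. Put $q=\lfloor\log\Lambda\rfloor$ and $\omega=\bar\mu+\Lambda TP_V/m$. The round collects $q$ independent estimates of $\sqrt\omega C\sqrt\omega$, each from $c\Lambda^3T^2r$ queries. By (2), the total is $O(Qr^3/\delta^2)=O(Dr^2/\delta^2)$. Steps 1 and 2 are classical processing of these data.

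**Step 1: evaluating a design.** Let $\rho\preceq\Lambda P_V/m$ be a density operator on $V$ that is independent of one of the estimates. From that estimate we compute an operator $A$ on $V$ with
$$A\succeq M(T\rho)_V,\qquad A\succeq\delta I,\qquad\operatorname{tr}\rho A\le22\delta. \tag{12}$$

Let $Z$ be an isometry onto the range of $\sqrt\rho L$. Put $Y'=\sqrt{T\rho}\,Z$ and $X=[Y,Y']$. Since $XX^\dagger\preceq\omega$, the matrix $X$ is $\sqrt\omega$ times a contraction with at most $2\Lambda r$ columns. Lemma 2.4(a), with $t_1=t_2=2\Lambda T$ and $u=2\Lambda r$, therefore estimates $H=I+X^\dagger CX$ to error $1/2$. Adding $I/2$ gives $\widehat H$ with $H\preceq\widehat H\preceq2H$.

The Schur complement of the second diagonal block of $H$ is
$$\Sigma=I+Y^\dagger SFS^\dagger Y,\qquad F=(I+S^\dagger Y'Y'^\dagger S)^{-1}.$$
Schur complementation is monotone and homogeneous. So the corresponding complement of $\widehat H$ satisfies $\Sigma\preceq\widehat\Sigma\preceq2\Sigma$. Define
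$$A=2\bigl(\operatorname{tr}_{\rm B}L\widehat\Sigma L^\dagger\bigr)_V+2\delta I .$$
Because $Y'Y'^\dagger\preceq T\rho$ and $F\preceq I$,
$$M(T\rho)_V\preceq(\operatorname{tr}_{\rm B}SFS^\dagger)_V\preceq2\bigl(\operatorname{tr}_{\rm B}LY^\dagger SFS^\dagger YL^\dagger\bigr)_V+2\delta I\preceq A .$$

For the trace bound, note that $\sqrt\rho LY^\dagger S=ZZ^\dagger\sqrt\rho\,(S-S_0)$. Therefore
$$\|\sqrt\rho LY^\dagger SF^{1/2}\|_2\le T^{-1/2}\|Y'^\dagger SF^{1/2}\|_2+\sqrt\delta\le\sqrt{r/T}+\sqrt\delta=2\sqrt\delta .$$
It follows that $\operatorname{tr}\rho A\le4(\delta+4\delta)+2\delta$. This proves (12).

**Step 2: multiplicative weights on stored data.** For $j=1,\dots,q$, define operators on $V$ by
$$\rho_j=\frac1{\Phi_j}\exp\Bigl(-\sum_{i<j}G_i\Bigr),\qquad\Phi_j=\operatorname{tr}\exp\Bigl(-\sum_{i<j}G_i\Bigr),\qquad G_j=\delta A_j^{-1}.$$
Here $A_j$ comes from Step 1, applied to $\rho_j$ and the $j$-th estimate. Both hypotheses of Step 1 hold. The state $\rho_j$ depends only on earlier estimates, and $0\preceq G_i\preceq I$ gives $\rho_j\preceq e^qP_V/m\preceq\Lambda P_V/m$.

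Jensen's inequality and (12) give $\operatorname{tr}\rho_jG_j\ge1/22$. By the Golden–Thompson inequality and $e^{-x}\le1-x/2$ on $[0,1]$,
$$\Phi_{j+1}\le\Phi_j\operatorname{tr}(\rho_je^{-G_j})\le e^{-1/44}\Phi_j .$$
Thus $\bar G=\frac1q\sum_jG_j$ satisfies $\operatorname{tr}e^{-q\bar G}\le me^{-q/44}$. Its spectral subspace $V'$ for eigenvalues below $1/88$ has dimension at most $me^{-q/88}$.

Put $\bar\rho=\frac1q\sum_j\rho_j$. Lemma 2.1(c) and (12) give $(M(T\bar\rho)_V)^{-1}\succeq\bar G/\delta$. Hence
$$M(T\bar\rho)_{V\ominus V'}\preceq88\,\delta I. \tag{13}$$

**Step 3: a bounded number of repetitions.** Start with $V=U$ and repeat the round with $V\leftarrow V'$ until $\dim V\le d_1/Q$. This takes at most $\lceil88\log(Q)/q\rceil=O(1)$ rounds. Each round contributes a design of trace $T$ that satisfies (13).

The remaining subspace $W=V\oplus U^\perp$ has dimension at most $2d_1/Q$. Give it the design $\min\{r,d_2\}P_W/\delta$. By (2) its trace is at most $2T$, and by Lemma 2.1(b) its residual on $W$ is at most $\delta$.

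Let $\mu$ be the sum of these $O(1)$ designs. Then $\operatorname{tr}\mu\lesssim T$, and Lemma 2.1(a) gives $\|M(\mu)\|\lesssim\delta$. ∎

## Statement on the use of AI

The results, proofs and text of this paper were produced by an AI system.
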